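# Sharp Distribution-Free Guarantees for the Distributional Interpretation of Robust Optimization

Claude

*Autonomous unpublished manuscript*

Xu, Caramanis and Mannor identified Robust Optimization (RO) over sets placed around samples with a Distributionally Robust Stochastic Program (DRSP). They deduced that RO is consistent for densities on $\mathbb R^m$ and equicontinuous utilities. We determine, within a universal constant factor, the worst-case expected distance from the ambiguity set of this DRSP to the true distribution. The answer holds for all weights and for uncertainty sets of arbitrary shape, and it depends on the sets only through an independence number. We then give each sample a ball whose radius is twice the distance to its $k$-th nearest neighbor. In every separable metric space and for every distribution, this formulation overestimates expected utility by $O(k^{-1/2})$, simultaneously for all utilities with values in $[0,1]$. The rate is sharp, and the formulation is strongly consistent without a density, finite dimension, tail conditions or equicontinuity.

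*Key words:* robust optimization, distributionally robust stochastic program, consistency, independence number, nearest neighbors

*MSC subject classification:* 90C15, 90C17, 62G20

## 1. Introduction

A stochastic program asks for a decision with the largest expected utility,
$$J^*\triangleq\sup_v J(v),\qquad J(v)\triangleq\int f(v,x)\,d\mu(x).\tag{1}$$
Suppose that $\mu$ is known only through samples $x_1,\dots,x_n$. Robust Optimization (RO) surrounds each sample by an uncertainty set $\mathcal Z_i$, fixes weights $c_i>0$ that sum to one, and maximizes
$$\hat J_n(v)\triangleq\sum_{i=1}^n c_i\inf_{x\in\mathcal Z_i}f(v,x).\tag{2}$$
Xu, Caramanis and Mannor [20, Theorem 2.1] showed that (2) is a Distributionally Robust Stochastic Program (DRSP):
$$\hat J_n(v)=\inf_{\nu\in\mathcal P_n}\int f(v,x)\,d\nu(x),\qquad \mathcal P_n\triangleq\Big\{\nu\ \Big|\ \nu\Big(\bigcup_{i\in S}\mathcal Z_i\Big)\ge\sum_{i\in S}c_i\ \text{ for all }S\subseteq[1:n]\Big\}.\tag{3}$$

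From (3) they derived their consistency theorem [20, Theorem 3.1]. It assumes that $\mu$ has a density on $\mathbb R^m$ and that the functions $f(v,\cdot)$ are uniformly bounded and uniformly equicontinuous. The weights are equal, and the $\mathcal Z_i$ are cubes of radius $\epsilon(n)$ with $\epsilon(n)\to0$ and $n\epsilon(n)^m\to\infty$. The conclusion is that maximizers of (2) are asymptotically optimal for (1). The proof shows that $\mathcal P_n$ comes close to $\mu$ by finding a kernel density estimator inside it.

We strengthen this theorem by determining how close $\mathcal P_n$ comes to $\mu$ for general weights and general shapes. Let $\Delta$ be the total variation distance from $\mu$ to $\mathcal P_n$. Equivalently, $\Delta$ is the largest amount by which (2) overestimates the expectation of a measurable function with values in $[0,1]$. We prove three results.

1. Let $\mathcal Z_i=\mathcal Z(x_i)$ for an arbitrary measurable rule with $x\in\mathcal Z(x)$. Let $\alpha$ be the largest number of points none of which lies in the uncertainty set of another. If $\alpha\ge2$ and $c_1\ge\dots\ge c_n$, then $\sup_\mu\mathbb E\Delta$ is within a factor $11$ of
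$$\sum_{i\le\alpha}c_i+\Big(\alpha\sum_{i>\alpha}c_i^2\Big)^{1/2}.$$
For equal weights this has order $\min\{1,\sqrt{\alpha/n}\}$, with no logarithmic factor.

2. Let $\mathcal Z_i$ be the ball whose radius is $\lambda$ times the distance from $x_i$ to its $k$-th nearest neighbor. We find the exact order of $\sup_\mu\mathbb E\Delta$ for every separable normed space, every $\lambda$ and every $k\le n/16$. For $\lambda=2$ we get $\mathbb E\Delta\le23/\sqrt k$ in every separable metric space.

3. With $\lambda=2$, $k\to\infty$ and $k/n\to0$, RO is almost surely consistent for every Borel distribution on every separable metric space and every bounded lower semicontinuous utility. In separable Banach spaces we determine exactly which $\lambda$ have this property.

**Relationship to earlier work.** Problem (2) with balls of a common radius is now called sample robust optimization; see Bertsimas, Shtern and Sturt [3, 4], and Dai and Ho [7] for recent work on two-stage problems. Three earlier results are closest to ours.

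- Bertsimas, Shtern and Sturt [4] remove the density and equicontinuity assumptions from a uniform bound of this type. They require light tails on $\mathbb R^m$, and their rate deteriorates with $m$.
- The argument of Xu and Mannor [21] gives $\Delta=O(\sqrt{M/n})$ when the space is split in advance into $M$ cells and each $\mathcal Z(x)$ contains the cell of $x$. In that situation $\alpha\le M$. Section 4 gives examples with $\alpha$ finite and no such partition.
- García Trillos and Slepčev [10] find the order of the radius at which $\mu\in\mathcal P_n$. They treat densities bounded above and below on bounded connected Lipschitz domains.

Dimension-free guarantees for Wasserstein models are also available when the utility class is restricted (e.g., Gao [9]). Our bounds hold over all measurable utilities with a given range. For classification, the nearest neighbor rule can fail in infinite dimension [5, 6], while other rules are consistent in all separable metric spaces [11]. The independence number plays a comparable role in online learning with feedback graphs [1]. To our knowledge, the three results above are new.

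Section 2 proves the general estimate, and Section 3 treats nearest neighbor radii and consistency. Section 4 gives examples and returns to the cubes of [20]. Section 5 covers unbounded utilities and proves a converse. Three standard inequalities are stated in the Appendix.

**Notation:** We write $[1:n]=\{1,\dots,n\}$, $c(S)=\sum_{i\in S}c_i$ and $\mathcal Z_S=\bigcup_{i\in S}\mathcal Z_i$. The closed ball with center $x$ and radius $r$ is $\mathcal B(x,r)$. The total variation distance is $d_{TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$, and $s^+=\max\{s,0\}$.

## 2. Distance from the ambiguity set to the true distribution

In this section $\mathcal X$ is any measurable space. For a probability measure $\mu$ and nonempty measurable sets $\mathcal Z_1,\dots,\mathcal Z_n$, define
$$\Delta\triangleq\max_{S\subseteq[1:n]}\big[c(S)-\mu(\mathcal Z_S)\big].$$
The following lemma explains this quantity. It is a form of classical results of Dempster [8] and Strassen [19], and its case $\Delta=0$ is the substance of (3).

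**LEMMA 2.1** *With the supremum taken over measurable $g:\mathcal X\to[0,1]$,*
$$\Delta=\sup_g\Big[\sum_{i=1}^nc_i\inf_{\mathcal Z_i}g-\int g\,d\mu\Big]=\min_{\nu\in\mathcal P_n}d_{TV}(\nu,\mu).$$

PROOF. Given $g$, let $S_t=\{i:\inf_{\mathcal Z_i}g>t\}$. Then $c(S_t)\le\mu(g>t)+\Delta$. Integrating over $t\in[0,1]$ shows that the supremum is at most $\Delta$. The indicators of the sets $\mathcal Z_S$ give equality.

Every $\nu\in\mathcal P_n$ has $d_{TV}(\nu,\mu)\ge\Delta$, by the definition of $\mathcal P_n$. For the converse, form a network. Join a source to each index $i$ with capacity $c_i$. Join $i$, with infinite capacity, to each atom $A\subseteq\mathcal Z_i$ of the algebra generated by $\mathcal Z_1,\dots,\mathcal Z_n$. Join each atom $A$ to a sink with capacity $\mu(A)$.

The minimum cut is $1-\Delta$. A maximum flow therefore gives measures $\nu_i$ on $\mathcal Z_i$, of mass at most $c_i$, whose sum has mass $1-\Delta$ and is dominated by $\mu$. Raise the mass of each $\nu_i$ to $c_i$ by adding a point mass in $\mathcal Z_i$. The resulting sum lies in $\mathcal P_n$ and is within $\Delta$ of $\mu$. □

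An *uncertainty map* assigns to each $x\in\mathcal X$ a set $\mathcal Z(x)\ni x$, in such a way that $\{(x,y):y\in\mathcal Z(x)\}$ is product measurable. Symmetry is not assumed. A set of points is *independent* if $y\notin\mathcal Z(x)$ for all distinct $x,y$ in it. Let $\alpha\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of finite independent sets. Let $\hat\alpha\le\alpha$ be the largest size of an independent subset of the sample.

Order the weights so that $c_1\ge\dots\ge c_n$, and put
$$K_a(c)\triangleq\sum_{i\le a}c_i+\Big(a\sum_{i>a}c_i^2\Big)^{1/2},$$
with $K_a(c)=1$ for $n\le a\le\infty$. This expression is familiar from the study of Rademacher sums [15]. For equal weights and $a\le n$, it lies between $\sqrt{a/n}$ and $\sqrt{2a/n}$.

**THEOREM 2.1** *Let $\mathcal Z(\cdot)$ be an uncertainty map. Let $x_1,\dots,x_n$ be independent with laws $\mu_1,\dots,\mu_n$, and set $\mu=\sum_ic_i\mu_i$ and $\mathcal Z_i=\mathcal Z(x_i)$.*

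*(i) We have $\mathbb E\Delta\le11\sqrt\alpha\,\|c\|_2$ and $\mathbb E\Delta\le11K_\alpha(c)$.*

*(ii) For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le\|c\|_2\Big(12\sqrt{\hat\alpha}+\sqrt{\tfrac12\log(1/\delta)}\Big).$$

*(iii) If $\alpha\ge2$, there is a distribution $\mu$ whose i.i.d. samples satisfy $\mathbb E\Delta\ge K_\alpha(c)/11$.*

The proof covers the worst set $S$ by the uncertainty sets of a few of its members. This is in the spirit of the fingerprints of Kleitman and Winston [12] and of sample compression [13]. A union bound over these members would lose a logarithm. We therefore draw them at random and pay for each through a likelihood ratio, with a different exponential tilt at each step, as in PAC-Bayesian chaining [2].

PROOF. Fix an integer $a\ge1$. Let $D_a$ be the maximum of $c(S)-\mu(\mathcal Z_S)$ over those $S$ for which $\{x_i:i\in S\}$ has no independent subset of size $a+1$. We first prove
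$$\mathbb ED_a\le11\sqrt a\,\|c\|_2.\tag{4}$$
For (4) we use only that $c_i>0$ and $\sum_ic_i\mu_i\le\mu$, so the weights may sum to less than one. Put
$$w_i=\frac{c_i^2}{\|c\|_2^2},\qquad\beta=\frac1{2a},\qquad q_j=e^{-\beta j},\qquad\theta_j=\theta e^{\beta(j-1)/2},$$
where $\theta>0$ is chosen below.

*Step 1: a random cover.* Let $S$ attain $D_a$, with ties broken by a fixed rule. For $U\subseteq S$, join distinct $i,l\in U$ if $x_l\in\mathcal Z_i$ or $x_i\in\mathcal Z_l$. This graph has independence number at most $a$. The Motzkin–Straus inequality (A1) gives
$$\sum_{i,l\in U}w_iw_l\mathbf 1(x_l\in\mathcal Z_i)\ge\beta\,w(U)^2.\tag{5}$$

Set $U_0=S$ and $\mathcal Z_0=\emptyset$. At step $j\ge1$, put $T_j=0$ if $w(U_{j-1})<q_j$. Otherwise draw $T_j$ from $U_{j-1}$ with probabilities proportional to $w$. In both cases define
$$B_j=\mathcal Z_{T_j}\setminus\bigcup_{l<j}\mathcal Z_{T_l},\qquad A_j=\{i\in U_{j-1}:x_i\in\mathcal Z_{T_j}\},\qquad U_j=U_{j-1}\setminus A_j.$$
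Then $A_j=\{i\in S:x_i\in B_j\}$, and $T_j\in A_j$ whenever $T_j\ne0$. Once $q_j\le\min_iw_i$, every step removes an index until none is left. Hence $U_{\bar L}=\emptyset$ for some deterministic $\bar L$. The $B_j$ are disjoint subsets of $\mathcal Z_S$, so
$$D_a\le\sum_{j\le\bar L}\big[c(A_j)-\mu(B_j)\big].\tag{6}$$

Given the sample and the earlier draws, the expectation of $w(U_j)$ is at most $(1-\beta)w(U_{j-1})+\beta q_j$. This follows from (5) when a draw is made, and from $w(U_{j-1})<q_j$ otherwise. By induction,
$$\bar w_j\triangleq\mathbb E\,w(U_j)\le(1+\beta j)e^{-\beta j}.\tag{7}$$

*Step 2: change of measure.* Fix $L\le\bar L$. For a deterministic $t\in\{0,\dots,n\}^L$, let $B_j^t=\mathcal Z_{t_j}\setminus\bigcup_{l<j}\mathcal Z_{t_l}$ and
$$W^t=\exp\Big(-\sum_{j\le L}\theta_j\mu(B_j^t)\Big)\prod_{i\in[1:n]\setminus\{t_1,\dots,t_L\}}\Big(1+c_i\sum_{j\le L}\theta_j\mathbf 1(x_i\in B_j^t)\Big).$$
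Condition on the samples whose indices occur in $t$. The sets $B_j^t$ are then fixed, and the factors of the product are independent. The inequalities $1+s\le e^s$ and $\sum_ic_i\mu_i\le\mu$ give $\mathbb EW^t\le1$.

Write $T=(T_1,\dots,T_L)$, $p_j(0)=1$, and $p_j(i)=w_i/q_j$ for $i\ge1$. For every sample, the conditional probability of $T=t$ is at most $\prod_jp_j(t_j)$. Therefore
$$\mathbb EW^T\le\sum_t\Big(\prod_{j\le L}p_j(t_j)\Big)\mathbb EW^t\le\prod_{j\le L}(1+1/q_j).$$
By Jensen's inequality, $\mathbb E\log W^T\le\sum_{j\le L}\log(1+1/q_j)$.

The sets $A_j$ are disjoint, so no index in $A_j\setminus\{T_j\}$ is ever drawn. Thus
$$\begin{aligned}\log W^T&\ge\sum_{j\le L}\Big[\sum_{i\in A_j\setminus\{T_j\}}\log(1+\theta_jc_i)-\theta_j\mu(B_j)\Big]\\&\ge\sum_{j\le L}\Big[\theta_j\big(c(A_j)-\mu(B_j)\big)-\tfrac12\theta_j^2\|c\|_2^2\,w(A_j)-\tfrac12\Big].\end{aligned}$$
The second line uses $\log(1+s)\ge s-s^2/2$ for $s\ge0$, together with $s-s^2/2\le1/2$ for the omitted index $T_j$.

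Define
$$y_j=\mathbb E\big[c(A_j)-\mu(B_j)\big]-\tfrac12\theta_j\|c\|_2^2(\bar w_{j-1}-\bar w_j)-\frac{\frac12+\log(1+1/q_j)}{\theta_j}.$$
We have shown that $Y_L\triangleq\sum_{j\le L}\theta_jy_j\le0$ for every $L\le\bar L$. Since $\theta_j$ increases,
$$\sum_{j\le\bar L}y_j=\frac{Y_{\bar L}}{\theta_{\bar L}}+\sum_{L<\bar L}\Big(\frac1{\theta_L}-\frac1{\theta_{L+1}}\Big)Y_L\le0.\tag{8}$$

*Step 3: summation.* The function $(1+s)e^{-s}$ decreases on $[0,\infty)$. Summation by parts and (7) therefore give
$$\sum_{j\le\bar L}\theta_j(\bar w_{j-1}-\bar w_j)\le\theta+\sum_{j\ge1}(\theta_{j+1}-\theta_j)\bar w_j\le\theta+\frac\theta2\int_0^\infty(1+s)e^{-s/2}ds=4\theta.$$
Next, $\log(1+1/q_j)\le\beta j+e^{-\beta j}$. Also $1-e^{-\beta/2}\ge7\beta/16$, because $\beta\le1/2$. Hence
$$\begin{aligned}\sum_{j\ge1}\frac{\frac12+\log(1+1/q_j)}{\theta_j}&\le\frac1\theta\Big[\frac1{2(1-e^{-\beta/2})}+\frac\beta{(1-e^{-\beta/2})^2}+\frac1{e^\beta-1}\Big]\\&\le\frac1{\theta\beta}\Big[\frac87+\frac{256}{49}+1\Big]\le\frac{15a}\theta.\end{aligned}$$
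With (6) and (8), these bounds give $\mathbb ED_a\le2\theta\|c\|_2^2+15a/\theta$. The best choice of $\theta$ yields $2\sqrt{30a}\,\|c\|_2$, which proves (4).

*Step 4: parts (i) and (ii).* If $\alpha<\infty$, then $\Delta=D_\alpha$, which gives the first bound in (i). The second bound is trivial for $\alpha\ge n$. For $\alpha<n$, deleting the indices $i\le\alpha$ from $S$ lowers $c(S)-\mu(\mathcal Z_S)$ by at most $\sum_{i\le\alpha}c_i$. Now apply (4) to the remaining samples.

Changing $x_i$ changes $D_a$ by at most $c_i$, since $i$ can be deleted from a maximizing set. By (4) and McDiarmid's inequality (A2),
$$\mathbb P\Big(D_a>11\sqrt a\,\|c\|_2+\|c\|_2\sqrt{\big(a+\log(1/\delta)\big)/2}\Big)\le\delta e^{-a}.$$
Summing over $a\ge1$ and using $\Delta=D_{\hat\alpha}$ proves (ii).

*Step 5: part (iii).* Take $a=\alpha$ if $\alpha<\infty$, and $a=n+1$ otherwise. Let $\mu$ be uniform on an independent set of $a$ points. Let $S$ index the samples at those points that receive total weight above $1/a$. This choice gives
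$$\mathbb E\Delta\ge\frac a2\,\mathbb E|Y|,\qquad Y=\sum_ic_i(b_i-1/a),$$
where the $b_i$ are independent Bernoulli$(1/a)$ variables.

Split $Y=Y'+Y''$ into the terms with $i\le a$ and those with $i>a$. By conditional Jensen, $\mathbb E|Y|\ge\max\{\mathbb E|Y'|,\mathbb E|Y''|\}$. Write $\kappa_1=\sum_{i\le a}c_i$ and $\kappa_2=(a\sum_{i>a}c_i^2)^{1/2}$, so that $K_\alpha(c)=\kappa_1+\kappa_2$.

The centered variable $Y'$ equals $-\kappa_1/a$ with probability at least $(1-1/a)^a\ge1/4$. So $\mathbb E|Y'|\ge\kappa_1/(2a)$ and $\mathbb E\Delta\ge\kappa_1/4$. This proves (iii) when $\kappa_2\le\kappa_1$.

Suppose that $\kappa_2>\kappa_1$. The terms of $Y''$ are bounded by $\kappa_1/a<\kappa_2/a$, and its variance is at least $\kappa_2^2/(2a^2)$. By (A3), $\mathbb E|Y''|\ge\kappa_2/(a\sqrt{10})$. Hence $\mathbb E\Delta\ge\kappa_2/7$, and $\kappa_1+\kappa_2\le11\,\mathbb E\Delta$. □

Together with Lemma 2.1, the theorem characterizes the uncertainty maps for which RO is a distribution-free asymptotic lower bound on expected utility.

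**COROLLARY 2.1** *Use i.i.d. samples and equal weights. At sample size $n$, use an uncertainty map with independence number $\alpha_n$. Then $\sup_\mu\mathbb E\Delta\to0$ if and only if $\alpha_n/n\to0$.*

## 3. Consistency of robust optimization in metric spaces

We now let the data set the radii. Throughout this section, $(\mathcal X,d)$ is a separable metric space, the samples are i.i.d. from a Borel distribution $\mu$, and $c_i=1/n$. Fix $\lambda>0$ and $1\le k<n$. Let $r_i$ be the $k$-th smallest of the numbers $d(x_i,x_l)$, $l\ne i$, and set
$$\mathcal Z_i=\mathcal B(x_i,\lambda r_i).\tag{9}$$

Let $N_\lambda$ be the supremum of those $N$ for which there are points $z,u_1,\dots,u_N$ with
$$d(u_l,u_{l'})>\lambda\max\{d(u_l,z),d(u_{l'},z)\}\qquad\text{for all }l\ne l'.\tag{10}$$
For $\lambda=1$ this is the Nagata dimension plus one [6], the quantity behind Stone's geometric lemma [18]. By the triangle inequality, $N_\lambda=1$ in every metric space when $\lambda\ge2$.

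**THEOREM 3.1** *Let the uncertainty sets be given by (9).*

*(i) For every $\mu$, $\mathbb E\Delta\le23\sqrt{N_\lambda/k}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le23\sqrt{\frac{N_\lambda}k}+\sqrt{\frac{\log(1/\delta)}n}.$$

*(ii) If $\mathcal X\ne\{0\}$ is a normed space and $k\le n/16$, then some $\mu$ satisfies*
$$\mathbb E\Delta\ge\frac1{100}\min\Big\{1,\sqrt{\frac{N_\lambda}k}\Big\}.$$

PROOF. (i) Assume $N_\lambda<\infty$. The sets (9) depend on the whole sample, so Theorem 2.1 does not apply directly. We build an uncertainty map from one half of the sample, apply it to the other half, and average over the splits.

Let $R\subseteq[1:n]$ have $\lfloor n/2\rfloor$ elements, let $I$ be its complement, and let $h=\lceil k/4\rceil\le|R|$. Define $\rho_R(x)$ as the $h$-th smallest of the numbers $d(x,x_l)$, $l\in R$. This function is continuous, so $\mathcal Z^R(x)=\mathcal B(x,\lambda\rho_R(x))$ is an uncertainty map.

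Suppose that $u_1,\dots,u_a$ are independent for this map. Each ball $\mathcal B(u_s,\rho_R(u_s))$ contains at least $h$ samples indexed by $R$. By (10), no point lies in more than $N_\lambda$ of these balls. Hence $a\le N_\lambda|R|/h\le4N_\lambda|I|/k$. Put
$$\Delta_R=\max_{S\subseteq I}\Big[\frac{|S|}{|I|}-\mu\Big(\bigcup_{i\in S}\mathcal Z^R(x_i)\Big)\Big].$$
Condition on the samples indexed by $R$. Theorem 2.1(i) and (A2) then give, for $s>0$,
$$\mathbb E\Delta_R\le22\sqrt{N_\lambda/k},\qquad\mathbb Ee^{s\Delta_R}\le\exp\Big(22s\sqrt{N_\lambda/k}+\frac{s^2}{4n}\Big).\tag{11}$$

Now fix the sample and choose $R$ uniformly at random. Call $i\in I$ *bad* if $\rho_R(x_i)>r_i$. Fix $k$ indices $l\ne i$ with $d(x_i,x_l)\le r_i$, and let $H$ count those that fall in $R$. If $i$ is bad, then $H<k/4$.

Given $i\in I$, the variable $H$ is hypergeometric with mean at least $k/2$ and variance at most $k/4$. So $\mathbb E(\mathbb EH-H)^+\le\sqrt k/4$. By Markov's inequality, $i$ is bad with conditional probability at most $k^{-1/2}$.

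If $i\in I$ is not bad, then $\mathcal Z^R(x_i)\subseteq\mathcal Z_i$. Thus every $S\subseteq[1:n]$ satisfies
$$\frac{|S\cap I|}{|I|}\le\mu(\mathcal Z_S)+\Delta_R+\frac{\#\{\text{bad indices}\}}{|I|}.$$
The left side has average $|S|/n$ over $R$. It follows that, for every sample,
$$\Delta\le\mathbb E_R\Delta_R+k^{-1/2}.$$
The bound on $\mathbb E\Delta$ now follows from (11). Jensen's inequality and (11) also give $\mathbb Ee^{s\Delta}\le\exp\big(23s\sqrt{N_\lambda/k}+s^2/(4n)\big)$. Markov's inequality with $s=2\sqrt{n\log(1/\delta)}$ completes (i).

(ii) Let $N=\min\{N_\lambda,k\}$. Choose $u_1,\dots,u_N$ satisfying (10) with $z=0$. The inequalities are strict, so we may take all $u_l\ne0$. Let $G=\lfloor n/(16k)\rfloor\ge n/(32k)$.

Place $G$ translates of $\{0,u_1,\dots,u_N\}$ at mutual distances greater than $\lambda\max_l\|u_l\|$. In each of these clusters, call the translate of $0$ the hub and the other points the leaves. Give each hub mass $1/(2G)$ and each leaf mass $1/(2GN)$.

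Let $H_g$ and $Y_{gl}$ count the samples at the hub and at leaf $l$ of cluster $g$. Suppose that $H_g>k$. A sample at the hub then has $r_i=0$. A sample at leaf $l$ has $r_i\le\|u_l\|$, so its uncertainty set contains no support point other than that leaf and possibly the hub.

From each cluster with $H_g>k$, put into $S$ the samples at the hub and at the leaves with $Y_{gl}>\mathbb EY_{gl}$. This gives
$$n\Delta\ge\sum_g\mathbf 1(H_g>k)\Big[H_g-\mathbb EH_g+\sum_l(Y_{gl}-\mathbb EY_{gl})^+\Big].$$
Each hub term has nonnegative expectation, because the indicator increases with $H_g$. Since $\mathbb EH_g\ge8k$,
$$\mathbb P(H_g\le k)\le8^k\,\mathbb E8^{-H_g}\le(8e^{-7})^k\le1/64.$$

The variance $\sigma^2$ of $Y_{gl}$ is at least $n/(4GN)\ge1$. So (A3) gives $\mathbb E(Y_{gl}-\mathbb EY_{gl})^+\ge\sigma/4$. By Cauchy–Schwarz, the event $H_g\le k$ contributes at most $\sigma/8$ to this expectation. Hence
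$$\mathbb E\Delta\ge\frac{GN\sigma}{8n}\ge\frac1{16}\sqrt{\frac{GN}n}\ge\frac1{100}\sqrt{\frac Nk}.\qquad\square$$

To state the consistency theorem, define
$$f_\epsilon(v,x)=\inf_{y:\,d(x,y)<\epsilon}f(v,y),\qquad\underline f(v,x)=\lim_{\epsilon\downarrow0}f_\epsilon(v,x).$$
The function $f_\epsilon(v,\cdot)$ is upper semicontinuous, hence Borel. Its increasing limit $\underline f(v,\cdot)$ is the lower semicontinuous envelope of $f(v,\cdot)$. The set of decisions is arbitrary.

**THEOREM 3.2** *Let $N_\lambda<\infty$, as is always the case for $\lambda\ge2$. Suppose that each $f(v,\cdot)$ is Borel and that the following hold.*

*(i) Boundedness: $\sup_{v,x}|f(v,x)|\le C$.*

*(ii) No semicontinuity gap: $\sup_v\int\underline f(v,x)\,d\mu(x)=J^*$.*

*Use the sets (9) with $k=k(n)$, where $k(n)\to\infty$ and $k(n)/n\to0$. Then, almost surely, $\sup_v\hat J_n(v)\to J^*$, and $J(v(n))\to J^*$ for every sequence with $\hat J_n(v(n))\ge\sup_v\hat J_n(v)-o(1)$.*

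PROOF. Apply Theorem 3.1(i) with $\delta=n^{-2}$. By the Borel–Cantelli lemma, $\Delta\to0$ almost surely. Lemma 2.1 gives $\hat J_n(v)\le J(v)+2C\Delta$ for all $v$. So, almost surely,
$$\limsup_n\ \sup_v\big[\hat J_n(v)-J(v)\big]\le0.\tag{12}$$

Fix $\epsilon>0$ and partition $\mathcal X$ into countably many Borel cells of diameter at most $\epsilon/(2\lambda)$. If a cell holds more than $k$ samples, each of them has $\lambda r_i<\epsilon$. So, for any $M$, the number of indices with $\lambda r_i\ge\epsilon$ is at most $Mk$ plus the number of samples outside the first $M$ cells. Letting $n\to\infty$ and then $M\to\infty$ shows that the fraction of such indices tends to zero almost surely.

Every other index satisfies $\inf_{\mathcal Z_i}f(v,\cdot)\ge f_\epsilon(v,x_i)$. Apply the strong law of large numbers, and then let $\epsilon\downarrow0$ along a sequence. For each fixed $v$ we obtain, almost surely,
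$$\liminf_n\hat J_n(v)\ge\int\underline f(v,x)\,d\mu(x).\tag{13}$$
Using (13) along a maximizing sequence for (ii) gives $\liminf_n\sup_v\hat J_n(v)\ge J^*$. Both conclusions follow from this and (12). □

**REMARK 3.1** Condition (ii) holds as soon as one optimal decision has a utility that is lower semicontinuous at $\mu$-almost every point. The other decisions need no continuity at all. The hypotheses of [20, Theorem 3.1] on $f$ imply (i) and (ii).

**REMARK 3.2** The absence of logarithms in Theorem 2.1 is what makes the bound on $\mathbb E\Delta$ in Theorem 3.1 independent of $n$. It also allows $k(n)$ to grow arbitrarily slowly in Theorem 3.2.

## 4. Implications

We first compare the results with sampled optimization and with fixed uncertainty sets. We then discuss the choice of $\lambda$.

### 4.1 Sampled optimization and fixed uncertainty sets

For a bounded equicontinuous family, the plain sample average already converges uniformly, by a theorem of Ranga Rao [17]. Theorem 3.2 also covers problems on which the sample average fails.

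**EXAMPLE 4.1** Fix $\mu$ and $\gamma\in(0,1/2)$. The decisions are the constant function $1-\gamma$ and all Lipschitz functions $v:\mathcal X\to[0,1]$ with $\int v\,d\mu\le\gamma$. Let $f(v,x)=v(x)$, so that $J^*=1-\gamma$.

Suppose that $F=\bigcup_i\mathcal Z_i$ is closed and $\mu(F)<\gamma$. For large $L$, the function $(1-L\,d(\cdot,F))^+$ is a decision with robust value $1$. Every maximizer of (2) then has $J\le\gamma$. If $\mu$ has no atoms, this happens at every sample size for the sampled problem, where $\mathcal Z_i=\{x_i\}$. By Theorem 3.2, the sets (9) with $\lambda=2$ recover the optimum.

The cubes of [20] can also be analyzed without a density or equicontinuity. The next corollary can be reached by partition arguments as well; compare [4, 21].

**COROLLARY 4.1** *Let $\mu$ be any Borel distribution on $\mathbb R^m$, and let $f$ be bounded and Borel in $x$. Use equal weights and $\ell_\infty$ balls of radius $\epsilon(n)$, where $\epsilon(n)\to0$ and $n\epsilon(n)^m\to\infty$. Then, almost surely,*
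$$\sup_v\hat J_n(v)\to\sup_v\int\underline f(v,x)\,d\mu(x).$$
*Thus the optimal values converge to $J^*$ if and only if condition (ii) of Theorem 3.2 holds. In that case $J(v(n))\to J^*$ as in that theorem.*

PROOF. An independent set has at most $(2M/\epsilon(n)+1)^m$ points in $[-M,M]^m$. Hence, almost surely, $\limsup_n\hat\alpha/n\le1-\mu([-M,M]^m)$ for every integer $M$. Theorem 2.1(ii) with $\delta=n^{-2}$ gives $\Delta\to0$ almost surely. The same holds for radius $\epsilon(n)/2$.

This proves (12), and (13) follows as before. For the matching upper limit, apply Lemma 2.1 at radius $\epsilon(n)/2$ to $\underline f$, using
$$\inf_{\mathcal B(x_i,\epsilon)}f(v,\cdot)\le\inf_{\mathcal B(x_i,\epsilon/2)}\underline f(v,\cdot).\qquad\square$$

**EXAMPLE 4.2** Here are two uncertainty maps with finite $\alpha$ and no finite partition of the kind used in [21].

- On $[0,1]$, take the one-sided sets $\mathcal Z(x)=[x,x+\epsilon]\cap[0,1]$. Then $\alpha<1+1/\epsilon$. No two distinct points lie in each other's sets, so all cells would have to be singletons.
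- On the unit ball of an infinite-dimensional separable Hilbert space, take $\mathcal Z(x)=\mathcal B(x,3/2)$. Any $N$ points of the unit ball satisfy
$$\sum_{l<l'}\|u_l-u_{l'}\|^2=N\sum_l\|u_l\|^2-\Big\|\sum_lu_l\Big\|^2\le N^2,\tag{14}$$
so $\alpha\le8$. By the Lusternik–Schnirelmann theorem, every finite partition of the ball has a cell of diameter $2$.

### 4.2 Choosing the inflation factor

In a nonzero normed space, Theorem 3.1 reduces the choice of $\lambda$ to the computation of $N_\lambda$. If $\lambda<1$, then $N_\lambda=\infty$: take $z=0$ and $u_l=q^lu$, with $u\ne0$ and $0<q<1-\lambda$.

If $\lambda\ge1$, then $N_\lambda$ is the largest number of unit vectors at pairwise distances above $\lambda$. To see this, suppose that $\|u\|\ge\|u'\|$ and $\|u-u'\|>\lambda\|u\|$. The convex function $s\mapsto\|u-su'\|$ is larger at $1$ than at $0$, so it increases for $s\ge1$. Taking $s=\|u\|/\|u'\|$ shows that the normalized vectors are more than $\lambda$ apart.

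**EXAMPLE 4.3 (CUBES)** In $\mathbb R^m$ with the $\ell_\infty$ norm, $N_\lambda=2^m$ for $1\le\lambda<2$. Indeed, two unit vectors in the same closed orthant are at distance at most $1$, and the vertices of the cube are at distance $2$. For $k\le n/16$, the worst-case value of $\mathbb E\Delta$ therefore has order
$$1\quad(\lambda<1),\qquad\min\{1,\sqrt{2^m/k}\}\quad(1\le\lambda<2),\qquad k^{-1/2}\quad(\lambda\ge2).$$
The exponential dependence on dimension disappears exactly at $\lambda=2$.

**EXAMPLE 4.4 (EUCLIDEAN BALLS)** In a Hilbert space, (14) gives $N_\lambda<\lambda^2/(\lambda^2-2)$ for $\lambda>\sqrt2$, whatever the dimension. In infinite dimension, regular simplices show that $N_\lambda=\infty$ for $\lambda\le\sqrt2$.

## 5. Extensions: unbounded utilities and a converse

We first relax the boundedness assumption.

**COROLLARY 5.1** *Theorem 3.2 remains true if (i) is replaced by two conditions: each $f(v,\cdot)$ is bounded below, and $|f(v,x)|\le F(x)$ for all $v,x$, where $\int F\,d\mu<\infty$.*

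PROOF. Truncate $f$ to $[-M,M]$ and apply Lemma 2.1. Since $\inf_{\mathcal Z_i}f(v,\cdot)\le F(x_i)$, every $v$ satisfies
$$\hat J_n(v)-J(v)\le2M\Delta+\frac1n\sum_i(F(x_i)-M)^++\int(F-M)^+d\mu.$$
Letting $n\to\infty$ and then $M\to\infty$ gives (12). For (13), apply the bounded case to $\min\{f(v,\cdot),M\}$ and use monotone convergence. □

The condition $N_\lambda<\infty$ cannot be relaxed in Banach spaces. The distribution in Theorem 3.1(ii) depends on $n$, so this needs a separate argument. We use an infinite product construction, of the kind familiar from counterexamples for nearest neighbor classification [5, 6].

**THEOREM 5.1** *Let $\mathcal X$ be a separable Banach space with $N_\lambda=\infty$, and let $k(n)/n\to0$. There is a distribution $\mu$ for which the sets (9) satisfy*
$$\liminf_n\mu\Big(\bigcup_{i=1}^n\mathcal Z_i\Big)=0\quad\text{almost surely}.$$
*Hence, for the bounded continuous utilities of Example 4.1, there are almost surely infinitely many $n$ at which every maximizer of (2) has $J\le\gamma$, although $J^*=1-\gamma$.*

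PROOF. We use independent labels $\omega_j\in\{0,\dots,M_j\}$, $j\ge1$. The label $\omega_j$ is $0$ with probability $1/(j+1)$ and is otherwise uniform on $[1:M_j]$. Each sample has its own independent sequence of labels.

Suppose that $M_1,\dots,M_{j-1}$ have been chosen. Choose $n_j>n_{j-1}$ so large that the following event $E_j$ has probability at least $1-2^{-j}$: each word $(l_1,\dots,l_{j-1},0)$ begins the label sequences of more than $k(n_j)$ of the first $n_j$ samples. This is possible by the law of large numbers, since there are finitely many such words and $k(n)/n\to0$. Then set $M_j=jn_j$.

For each $j$, choose nonzero vectors $u_{j,1},\dots,u_{j,M_j}$ satisfying (10) with $z=0$, and put $u_{j,0}=0$. Define
$$s_j=\max_l\|u_{j,l}\|,\qquad g_j=\min_{l\ge0,\ l'\ge1,\ l\ne l'}\big(\|u_{j,l}-u_{j,l'}\|-\lambda\|u_{j,l}\|\big).$$
Then $0<g_j\le s_j$, and distinct vectors at level $j$ are at least $g_j$ apart. Rescale the levels successively so that $s_{j+1}\le g_j/(8(1+\lambda))$. The tails $\tau_j=\sum_{p>j}s_p$ then satisfy $2(1+\lambda)\tau_j<g_j$. Let $\mu$ be the law of $\sum_ju_{j,\omega_j}$.

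Take $n=n_j$ and suppose that $E_j$ occurs. A sample $x_i$ with labels $\omega$ satisfies
$$r_i\le\|u_{j,\omega_j}\|+2\tau_j\le2\tau_{j-1}.$$
Let $y$ be a point with labels $\omega'$. If $\omega'$ first differs from $\omega$ at a level $p<j$, then
$$\|x_i-y\|\ge g_p-2\tau_p>2\lambda\tau_p\ge\lambda r_i.$$
If the first difference is at level $j$ and $\omega'_j\ne0$, then
$$\|x_i-y\|\ge\lambda\|u_{j,\omega_j}\|+g_j-2\tau_j>\lambda r_i.$$
So $y\in\mathcal Z_i$ forces $\omega'_j\in\{0,\omega_j\}$. On $E_j$ it follows that
$$\mu\Big(\bigcup_{i\le n_j}\mathcal Z_i\Big)\le\frac1{j+1}+\frac{n_j}{M_j}\le\frac2j.$$
By the Borel–Cantelli lemma, almost surely $E_j$ occurs for all large $j$. The last assertion follows from Example 4.1. □

Thus, in a separable Banach space and with $k(n)\to\infty$ and $k(n)/n\to0$, the formulation (9) is almost surely consistent for all distributions and all bounded lower semicontinuous utilities if and only if $N_\lambda<\infty$.

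## 6. Conclusion

For any uncertainty map with independence number at least two, that number and the weights determine the worst-case distance from the ambiguity set to the true distribution, up to a universal constant. This estimate replaces the kernel density argument of [20]. It leads to a formulation whose guarantee is free of dimension and distribution, and which is consistent in every separable metric space.

The numerical constants have not been optimized. The lower bounds concern the formulations studied here, and we make no claim that their regret is minimax among all decision rules.

## Appendix: three standard inequalities

**Motzkin–Straus inequality [16].** Consider a finite simple graph with independence number at most $a$ and nonnegative vertex weights $w_i$. Then
$$\sum_{(i,l):\ i=l\text{ or }i\sim l}w_iw_l\ge\frac1a\Big(\sum_iw_i\Big)^2,\tag{A1}$$
where the sum runs over ordered pairs. This is the theorem of [16] applied to the complementary graph.

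**Bounded differences [14].** Let $D$ be a function of independent variables that changes by at most $c_i$ when only the $i$-th variable changes. For $s,t>0$,
$$\mathbb Ee^{s(D-\mathbb ED)}\le e^{s^2\|c\|_2^2/8},\qquad\mathbb P(D>\mathbb ED+t)\le e^{-2t^2/\|c\|_2^2}.\tag{A2}$$

**A first-moment lower bound.** Let $Y$ be a sum of independent centered variables, each bounded in absolute value by $b$, and let $\sigma^2=\mathbb EY^2>0$. Expanding the fourth power gives $\mathbb EY^4\le3\sigma^4+b^2\sigma^2$. Hölder's inequality gives $\sigma^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. Hence
$$\mathbb E|Y|\ge\frac{\sigma^2}{\sqrt{3\sigma^2+b^2}},\tag{A3}$$
and the right side increases with $\sigma$.
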